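# All the Way Back: Exact Sparse Factorization in Polynomial Time at the Optimal Projection Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M=WH$ have rank $r$, where the rows of $H\in\mathbb R^{r\times n}$ are random and $k$-sparse. Sharan, Tai, Bailis and Valiant showed that the true factorization is still the sparsest one after a sparse binary projection to $O((r+k)\log n)$ dimensions. Their theorem does not say how to find it. We construct a sparse binary projection after which linear programming recovers $W$ and $H$ exactly. When $k$, $n/r$ and $n/(k\sqrt r)$ are at least polylogarithmic in $n$, the projection has $(1+o(1))r+O(k\log n)$ rows. With real entries, $(1+\delta)(r+k)$ rows suffice for every fixed $\delta>0$, while no decoder succeeds with fewer than $r+k-1$. The main ingredient is a null space property modulo an arbitrary $r$-dimensional subspace, which sparse binary matrices attain with $r+\operatorname{polylog}n$ rows.

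## 1 Introduction

How far can a matrix be compressed before its sparse factors become hard to compute? Sharan et al. [1, 2] proposed to project $M=WH$ to $\tilde M=MP^T$ with a sparse matrix $P\in\{0,1\}^{d\times n}$, factor $\tilde M$, and lift the factors by compressive sensing. Their main theorem says that $W(HP^T)$ is the sparsest rank $r$ factorization of $\tilde M$ once $d=\Omega((r+k)\log n)$.

This leaves the middle step open, as they note in [2]. Finding the sparsest factorization means finding the sparsest basis of a subspace, and projection makes that task harder. For example, if $r=k$, a constant fraction of the entries of $HP^T$ are non-zero, however large $n$ is.

**Our contributions.** We show that a suitably chosen projection makes the whole procedure run in polynomial time, in fewer dimensions than [1, 2] use for uniqueness alone. We keep their model: the supports are random, the values may be Gaussian or non-negative, and $W$ is any matrix of full column rank.

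Table 1 lists the bounds. They involve an overhead
$$s=O\big((rk/n+\log n)^2\log^{11}n\big),$$
which is $o(r)+O(\log^{13}n)$ whenever $k\sqrt r\le n/\log^6n$.

*Table 1: Projection dimensions for random sparse factors.*

| Source | Projection | Dimension $d$ | Conclusion |
|---|---|---|---|
| [1, 2] | sparse binary | $O((r+k)\log n)$ | uniqueness only |
| Theorem 1(a) | sparse binary | $r+O(k\log n+s)$ | polynomial-time exact recovery |
| Theorem 2(a) | real | $r+(1+\delta)k+O(s)$ | polynomial-time exact recovery |
| Theorem 2(b) | any | at most $r+k-2$ | recovery is impossible |

Theorem 1(b) adds that the factorization we compute is the sparsest one, at dimension $O(r+k\log n+s)$ or less.

Our results have three limitations. Unlike the projection in [1], ours does not have the same number of ones in every column. We need the sparsity range (1) below. Finally, the overhead $s$ dominates when $r+k$ is only a small power of $\log n$.

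## 2 Related Work

**Compressed Factorization.** The closest work is [1, 2]. The alternative considered in [2] decompresses each row of $\tilde M$ before factoring. This requires $d$ of order at least $\min\{rk,n\}$, the sparsity of a generic row of $M$. Lee et al. [11] and Foucart et al. [12] recover low-rank matrices whose factors share a small common support. Here that support would again have size of order $\min\{rk,n\}$.

**Dictionary Learning.** Spielman et al. [3] factor the uncompressed matrix by linear programming when $k\lesssim n/\sqrt r$, and show that their method fails slightly above this level. Adamczak [4] and Błasiok and Nelson [5] showed that $O(r\log r)$ columns suffice if all pairs of columns are tried. Sun et al. [6] allow denser factors but use many more columns.

Combining [4] with compressive sensing gives a natural baseline: keep $O(r\log r)$ raw coordinates to learn $W$, and add $O(k\log n)$ measurements to learn $H$. It applies to centered Bernoulli models with $2/r\le k/n\lesssim1/\sqrt r$. We replace its $O(r\log r)$ term by $r+O(s)$. Our linear programs are those of [3, 4, 5], run over a much larger feasible space, and our choice of anchor columns in Appendix A follows [3, 4].

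**Sparse Recovery.** Our last step is the expander decoding of Berinde et al. [7]. Approximate dual certificates, and their correction with independent samples, come from Gross [9] and Candès and Plan [10]. Bandeira et al. [8] study a null space property modulo a known coordinate subspace. Our subspace is arbitrary and unknown.

**Sparse Sketches.** Sparse subspace embeddings and injections with $O(r)$ rows are now well understood [13, 14, 15]. With only $r+\operatorname{polylog}n$ rows, even a Gaussian sketch is badly conditioned on an $r$-dimensional subspace, so those guarantees are unavailable. For Gaussian sketches our Lemma 1 follows easily from rotation invariance. The sparse case needs a different argument.

## 3 Our Approach

The rows $h_1,\dots,h_r$ of $H$ are independent. Each has exactly $k$ non-zero entries, in uniformly random positions. Their values are independent copies of a fixed sub-Gaussian variable $\xi$ with $\mathbb P(\xi=0)=0$, normalized by $\mathbb E\xi^2=1$. This includes $N(0,1)$, as in [1], and its absolute value.

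Two factorizations are *equivalent* if they differ by permuting and rescaling the factors. Recovery is always up to equivalence.

We assume that $n$ is large and that
$$k\ge\log^5n,\qquad r\le n/\log^4n,\qquad k\sqrt r\le n/\log^3n.\tag{1}$$
Constants may depend on the law of $\xi$. Fix large integer constants $C_0,C_1,C_2$, and put
$$\theta=k/n,\quad \sigma=r\theta+\log n,\quad L=\sigma\log^3n,\quad N=\lceil L/\theta\rceil,\quad s=\lceil C_0L^2\log^5n\rceil .$$
By (1),
$$L\le 2k/\log n,\qquad N=o(n),\qquad \sigma\theta\le2/\log^2n.\tag{2}$$

Let $A$ consist of the first $N$ columns of $H$. Its rows $a_i$ have only about $L$ non-zero entries each. One block of $P$ uses these very sparse rows to separate the factors. A second block reads off each factor once it has been separated.

### 3.1 The projection matrix

We take
$$P=\begin{pmatrix}Q\quad 0\\ X\end{pmatrix},$$
where $Q$, $X$ and $H$ are independent. The matrix $Q$ has $N$ columns and three kinds of rows:

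- one row of ones;
- $\max\{r-s,0\}$ *sparse rows*, with independent Bernoulli$(q)$ entries, where $q=s/(2r)$;
- $C_1s$ *dense rows*, with independent Bernoulli$(1/2)$ entries.

The matrix $X$ has $C_2kp$ rows and $n$ independent columns, each with $p$ ones in uniformly random positions. Hence $d\le r+O(kp+s)$. With high probability the first $N$ columns of $P$ have $p+O(s)$ ones. All other columns have exactly $p$.

### 3.2 The recovery algorithm

Write $\tilde M=(\tilde M_1,\tilde M_2)=(WAQ^T,WHX^T)$, and let $V$ be the row space of $\tilde M_1$.

1. For every $b=\pm e_{l_1}\pm e_{l_2}$ with $l_1<l_2\le N$, solve the following program if it is feasible:
$$\text{minimize }\|x\|_1\quad\text{subject to}\quad Qx\in V,\quad\langle b,x\rangle=1.\tag{3}$$
2. For each solution $x$, find $w$ with $\tilde M_1^Tw=Qx$, and put $\tilde h=\tilde M_2^Tw$. Keep $\tilde h$ if $0<\|\tilde h\|_0\le kp$.
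3. For each vector kept, minimize $\|h\|_1$ subject to $Xh=\tilde h$. Discard proportional copies, and let the remaining vectors be the rows of $\hat H$.
4. Solve $\tilde M=\hat W\hat HP^T$ for $\hat W$.

In Step 1 we represent $V$ by its reduced echelon basis and use a deterministic solver. The solutions then depend only on $Q$ and $V$.

The algorithm uses linear algebra and $O(N^2)$ linear programs of polynomial size, so it has polynomial bit complexity on rational input. For real input we count arithmetic operations and linear programs.

## 4 Guarantees for the algorithm

An event holds *w.h.p.* if it fails with probability $O(n^{-a})$, where $a$ can be prescribed at the price of larger constants. We take union bounds over polynomially many events without comment. We use Bernstein's inequality, which also holds for sampling without replacement [19], and three further results.

**Freedman's inequality [16, 17].** Let $\Delta_t$ be martingale differences. The probability that some $t$ satisfies
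$$\Big|\sum_{u\le t}\Delta_u\Big|\ge x,\qquad\sum_{u\le t}\mathbb E_{u-1}\Delta_u^2\le v,\qquad\max_{u\le t}|\Delta_u|\le R$$
is at most $2\exp(-x^2/(2v+2Rx))$. For unbounded differences, this follows by applying the usual inequality to the supermartingale differences $\min\{\pm\Delta_u,R\}$. For symmetric $r\times r$ differences of norm at most $R$ almost surely, the bound holds in operator norm with an extra factor $r$.

**The escape theorem [18, Theorem 9.4.7].** Let $T$ be a set of unit vectors with Gaussian width $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. Let $\Gamma$ be a matrix of independent random signs with $t\ge Cw(T)^2$ rows. Then $T\cap\ker\Gamma=\emptyset$ with probability at least $1-2e^{-ct}$.

**Expander decoding [7, Theorem 3].** Suppose that every set of $t\le2k$ columns of $X$ meets at least $0.9tp$ rows. Then every $k$-sparse $h$ is the unique vector of least $\ell_1$ norm with image $Xh$.

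### 4.1 Guarantees for binary projections

Part (a) of the next theorem is our main result. Part (b) is the conclusion of [1, Theorem 1(b)] for our projection.

**Theorem 1.** *Assume (1), and let $C\log n\le p\le n$ for a sufficiently large constant $C$. With probability at least $1-n^{-10}$, the following hold simultaneously for every $W$ of full column rank.*

*(a) The algorithm recovers $(W,H)$ exactly from $P$ and $\tilde M=WHP^T$. In particular, $d=r+O(k\log n+s)$ suffices.*

*(b) Suppose also that $\xi$ has no atoms and $kp\ge C\min\{r+s,Ls\}$. Then every rank $r$ factorization $\tilde M=W'H'$ that is not equivalent to $(W,HP^T)$ satisfies $\|HP^T\|_0<\|H'\|_0$.*

For example, suppose in addition that $rk\le n$ and $k\ge\log^{16}n$. Then both parts hold with $d=r+O(k\log n)$, and $P$ has $O(n\log n)$ ones.

*Proof.* We prove Part (a) here and Part (b) in Appendix B. Let $U\subseteq\mathbb R^N$ be the row space of $A$. Since $W$ has full column rank, $V=QU$. The programs (3) therefore run over
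$$F=U+\ker Q.$$

The proof has three steps. First, we show that linear relations valid on $U$ remain approximately valid on $F$, even though $F$ has codimension only $O(s)$. Second, we use this to show that every $a_i$ solves one of the programs. Third, we show that Step 2 rejects all spurious solutions.

The first lemma concerns an arbitrary subspace. It is proved in Section 4.2.

**Lemma 1.** *Let $N\le n$ and $0<\epsilon\le1$. Fix an $r$-dimensional subspace $U\subseteq\mathbb R^N$ and a vector $y\in U^\perp$. Draw $Q$ as in Section 3.1 with $s\ge C\epsilon^{-2}\log^5n$. Then w.h.p. $Q$ is injective on $U$, and*
$$|\langle y,x\rangle|\le\epsilon\|y\|_2\|x\|_1\qquad\text{for all }x\in U+\ker Q.$$

Let $S_i$ be the support of $a_i$, and let $\Pi_{-i}$ be the orthogonal projection onto the span of the other rows of $A$. The next lemma, proved in Appendix A, supplies the relations to which we apply Lemma 1. What matters is that their norms are bounded in terms of $L$, and not of $N$.

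**Lemma 2.** *W.h.p. $A$ has rank $r$, and the following hold for every $i$.*

*(i) We have $|S_i|\le2L$, and $\|(\Pi_{-i}z)_{S_i}\|_1\le0.01\|z\|_1$ for all $z\in\mathbb R^N$.*

*(ii) There are $b=\pm e_{l_1}\pm e_{l_2}$ with $l_1<l_2$, a scalar $\lambda$ and a vector $y$ such that*
$$y-\lambda b\in U^\perp,\quad\|y-\lambda b\|_2\le CL,\quad\langle y,a_i\rangle=\|a_i\|_1,\quad\|y\|_\infty\le2,\quad\|y_{S_i^c}\|_\infty\le0.6 .$$

**Lemma 3.** *W.h.p., for every $i$, some program (3) has a non-zero multiple of $a_i$ as its unique solution.*

*Proof.* Condition on a matrix $A$ satisfying Lemma 2. Write $a=a_i$, $S=S_i$ and $a'=(I-\Pi_{-i})a$. Choose $l_0\in S$ to maximize $|a'_{l_0}|$. This maximum is positive, because $\langle a',a\rangle=\|a'\|_2^2>0$. For $l\in S$ put
$$y^{(l)}=(I-\Pi_{-i})\Big(e_l-\frac{a'_l}{a'_{l_0}}e_{l_0}\Big).$$
Each $y^{(l)}$ lies in $U^\perp$ and has norm at most 2. Apply Lemma 1 to these vectors and to $y-\lambda b$, with $\epsilon=c/L$ for a small constant $c$. Our choice of $s$ permits this.

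We have $\langle b,a\rangle\neq0$, since $\lambda\langle b,a\rangle=\|a\|_1$. Take any $x\in F$ with $\langle b,x\rangle=\langle b,a\rangle$. Write $x=\alpha a+z$, choosing $\alpha$ so that $((I-\Pi_{-i})z)_{l_0}=0$. Then $z\in F$, and $z_l=(\Pi_{-i}z)_l+\langle y^{(l)},z\rangle$ for $l\in S$. Summing over $S$ gives
$$\|z_S\|_1\le(0.01+4\epsilon L)\|z\|_1\le0.02\|z\|_1 .$$

Next,
$$(\alpha-1)\|a\|_1+\langle y,z\rangle=\langle y,x-a\rangle=\langle y-\lambda b,x-a\rangle=\langle y-\lambda b,z\rangle .$$
The right side is at most $0.01\|z\|_1$ in absolute value. Also $|\langle y,z\rangle|\le2\|z_S\|_1+0.6\|z\|_1\le0.64\|z\|_1$. Hence $|\alpha-1|\,\|a\|_1\le0.65\|z\|_1$, and
$$\|x\|_1\ge|\alpha|\,\|a\|_1-\|z_S\|_1+\|z_{S^c}\|_1\ge\|a\|_1+0.3\|z\|_1 .$$
Thus $\|x\|_1\le\|a\|_1$ forces $z=0$ and then $\alpha=1$. Dividing by $\langle b,a\rangle$ proves the lemma. □

The last lemma is proved in Appendix D.

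**Lemma 4.** *(i) W.h.p. every set of $t\le2k$ columns of $X$ meets at least $0.9tp$ rows.*

*(ii) For each fixed $u$ with $\|u\|_0\ge1.5k$, w.h.p. $\|Xu\|_0>kp$.*

*(iii) Condition on a matrix $A$ with $|S_i|\le2L$ for all $i$. For each fixed $c$ with $\|c\|_0\ge2$, w.h.p. $\|H^Tc\|_0\ge1.5k$.*

We can now finish Part (a). The matrix $QA^T$ is injective, so each solution $x$ determines a unique $c$ with $QA^Tc=Qx$. In Step 2 we have $W^Tw=c$, and hence $\tilde h=XH^Tc$.

These $O(N^2)$ vectors $c$ depend only on $A$ and $Q$. By Lemma 4(iii) and (ii), w.h.p. every one with $\|c\|_0\ge2$ is rejected. The vector $c=0$ is rejected as well.

If $c$ is a non-zero multiple of $e_i$, then $\tilde h$ is kept, and expander decoding returns that multiple of $h_i$. By Lemma 3 this happens for every $i$. So $\hat H$ equals $H$ up to order and scale. Finally, $HP^T$ has rank $r$, so Step 4 returns the matching $\hat W$. None of the events used involves $W$. □

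### 4.2 Guarantees for projection modulo a subspace

We now prove Lemma 1. The idea is to expose the sparse rows one at a time. Each row removes one dimension from $U$ and stretches the quotient $\mathbb R^N/U$. We show that the total stretch is nearly the same for every fixed vector. The dense rows then handle the $s$ dimensions that remain.

Since $Q$ contains the row of ones, we can center and rescale its other rows without changing its kernel. The dense rows become a matrix $\Gamma$ of random signs. If $r>s$, the sparse rows become vectors $g_1,\dots,g_{r-s}$. Their entries are independent, with mean 0, variance 1 and absolute value at most $\sqrt{2r/s}$.

Let $K_t=U\cap g_1^\perp\cap\dots\cap g_t^\perp$, let $\Pi_t$ be the orthogonal projection onto $K_t$, and put $D_t=\|\Pi_{t-1}g_t\|_2^2$. As long as $D_t>0$, consider the update
$$v_t=v_{t-1}-\frac{\langle g_t,v_{t-1}\rangle}{D_t}\,\Pi_{t-1}g_t.\tag{4}$$
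We use it with two kinds of starting vector.

- If $v_0=\Pi_0e_l$, then $v_t=\Pi_te_l$.
- If $v_0=(I-\Pi_0)x$, we write $v_t=Z_tx$. The map $Z_t$ is linear. By induction, $Z_tx$ lies in $x+U$ and is orthogonal to $g_1,\dots,g_t$ and to $K_t$.

Put $Y_t=\langle g_t,v_{t-1}\rangle^2/\|v_{t-1}\|_2^2$. By Pythagoras' theorem,
$$\|v_t\|_2^2=\|v_{t-1}\|_2^2\,(1\mp Y_t/D_t),\tag{5}$$
with the minus sign for the first kind and the plus sign for the second.

Set $\eta=C'\log^{5/2}n/\sqrt s$ for a large constant $C'$. We choose the constant in Lemma 1 after $C'$, so that $\eta/\epsilon$ is as small a constant as we wish.

**Lemma 5.** *Let $r>s$, and fix a unit vector $x\in U^\perp$. W.h.p. all $D_t$ are positive and $\|Z_{r-s}x\|_2^2=(1+O(\eta))\,r/s$.*

*Proof.* Track the sequence $Z_tx$ and all the sequences $\Pi_te_l$ with $\Pi_0e_l\ne0$. Put $r_t=r-t+1$, so that $r_t>s$. Call step $t$ *good* if every tracked sequence satisfies
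$$\Big|\frac{D_t}{r_t}-1\Big|\le\frac\eta{\log n},\qquad\frac{Y_t}{r_t}\le\frac{\eta^2}{\log n},\qquad\Big|\sum_{u\le t}\frac{Y_u-1}{r_u}\Big|\le\eta.\tag{6}$$
We show that good steps keep the tracked vectors flat, and that flatness makes the next step good.

*Good steps give flat vectors.* Suppose that steps $1,\dots,t$ are good. Then
$$\sum_{u\le t}\frac{Y_u}{r_u}=\log\frac r{r-t}+O(\eta)\le2\log n .$$
Also $\log(1\mp Y_u/D_u)=\mp(Y_u/r_u)(1+O(\eta/\log n))$. So (5) yields
$$\|\Pi_te_l\|_2^2\le\frac{2(r-t)}r,\qquad\|Z_tx\|_2^2=(1+O(\eta))\frac r{r-t}.\tag{7}$$

Let $Y_u$ belong to the sequence $Z_ux$, and let $Y'_u$ belong to $\Pi_ue_l$. By (4) and (7), step $u$ changes coordinate $l$ of $Z_{u-1}x$ by at most
$$\|Z_{u-1}x\|_2\,\|\Pi_{u-1}e_l\|_2\,\frac{\sqrt{Y_uY'_u}}{D_u}\le\frac{2(Y_u+Y'_u)}{r_u}.$$
If $\Pi_0e_l=0$, this coordinate never changes. Summing gives $\|Z_tx\|_\infty\le1+8\log n$. Moreover, every $v\in K_t$ satisfies $|v_l|\le\|\Pi_te_l\|_2\|v\|_2$. Hence every tracked sequence obeys
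$$\frac{\|v_t\|_\infty}{\|v_t\|_2}\le C\log n\sqrt{\frac{r-t}r}.\tag{8}$$

*The bound on $Y_t$.* Condition on steps $1,\dots,t-1$ and suppose they are good. Write $g=g_t$ and $\Pi=\Pi_{t-1}$, and let $g(l)$ denote the entries of $g$. By (8), $\langle g,v_{t-1}\rangle/\|v_{t-1}\|_2$ is a sum of independent centered terms of total variance 1, each bounded by $C\log n\sqrt{r_t/s}$. Therefore
$$\mathbb E_{t-1}Y_t=1,\qquad\mathbb E_{t-1}Y_t^2\le C(r_t/s)\log^2n.\tag{9}$$
By Bernstein's inequality, w.h.p. $Y_t/r_t\le C\log^4n/s\le\eta^2/\log n$.

*The bound on $D_t$.* Write
$$D_t=\sum_l\Pi_{ll}\,g(l)^2+2\sum_lg(l)\,c_l,\qquad c_l=\sum_{l'<l}\Pi_{ll'}\,g(l').$$
By (7), $\Pi_{ll}\le2r_t/r$. So the first sum has mean $r_t$ and independent terms in $[0,4r_t/s]$. W.h.p. it deviates from its mean by at most $Cr_t\sqrt{(\log n)/s}$.

The sum $c_l$ has variance at most $\Pi_{ll}$. Its terms are bounded by $2\sqrt{\Pi_{ll}r_t/s}$, because $|\Pi_{ll'}|\le\sqrt{\Pi_{ll}\Pi_{l'l'}}$. So w.h.p. $|c_l|\le C\log n\sqrt{\Pi_{ll}r_t/s}$ for all $l$. On that event,
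$$\sum_lc_l^2\le Cr_t^2\log^2n/s,\qquad|g(l)c_l|\le Cr_t\log n/s .$$
Freedman's inequality, applied in the index $l$, bounds the second sum w.h.p. by $Cr_t\log^{3/2}n/\sqrt s$. This proves the first condition in (6).

*The cumulative bound.* Stop each martingale $\sum_u(Y_u-1)/r_u$ at the first step that is not good. By (9), its predictable variation is at most $C\log^3n/s$. We have shown that w.h.p. its increments, including the last one, are bounded by $\eta^2/\log n$. By Freedman's inequality, w.h.p. it never exceeds $C(\log^2n/\sqrt s+\eta^2)<\eta$ in absolute value.

Thus w.h.p. there is no first bad step, and (7) proves the lemma. □

*Proof of Lemma 1.* Assume $\|y\|_2=1$. If $r>s$, put $Z=\sqrt{s/r}\,Z_{r-s}$ and $K=K_{r-s}$. Otherwise put $Z=I-\Pi_0$ and $K=U$. In both cases, w.h.p. $\dim K\le s$ and the range of $Z$ is orthogonal to $K$.

Apply Lemma 5 to the directions of $y$, $(I-\Pi_0)e_l$ and $y\pm(I-\Pi_0)e_l$. By polarization, w.h.p. every $l$ satisfies
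$$\|Zy\|_2\le2,\qquad\|Ze_l\|_2\le2,\qquad|\langle Zy,Ze_l\rangle-y_l|\le\epsilon/2 .$$
These bounds are immediate when $r\le s$. It follows that
$$|\langle y,x\rangle|\le2\|Zx\|_2+\tfrac\epsilon2\|x\|_1\qquad\text{for all }x.\tag{10}$$

Let $T$ be the set of unit vectors $Zx+u$ with $u\in K$ and $\|x\|_1\le4/\epsilon$. Orthogonality gives $\|u\|_2\le1$, so
$$w(T)\le C\epsilon^{-1}\sqrt{\log n}+\sqrt s\le2\sqrt s .$$
The set $T$ is independent of $\Gamma$. By the escape theorem, w.h.p. it misses $\ker\Gamma$. By scaling,
$$u\in K,\ \ \Gamma(Zx+u)=0\quad\Longrightarrow\quad\|Zx+u\|_2\le\tfrac\epsilon4\|x\|_1.\tag{11}$$
Taking $x=0$ shows that $Q$ is injective on $U$.

Now let $x\in U+\ker Q$, and choose $z\in(x+U)\cap\ker Q$. If $r>s$, then $z-Z_{r-s}x$ lies in $U$ and is orthogonal to every $g_t$, so it lies in $K$. If $r\le s$, then $z-Zx\in K$. In either case a multiple of $z$ has the form $Zx+u$ with $u\in K$. By (11), $\|Zx\|_2\le\epsilon\|x\|_1/4$, and (10) completes the proof. □

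### 4.3 Guarantees for real projections

The block $Q$ separates the factors, so $X$ can be replaced by a better code for a single sparse vector. This gives the optimal leading constant on $k$ as well as on $r$. The proof is in Appendix C.

**Theorem 2.** *(a) Assume (1) and fix $0<\delta<1$. There is a random real projection with $d\le r+(1+\delta)k+O(s)$ rows, and a polynomial-time algorithm that, with probability at least $1-n^{-10}$, recovers $(W,H)$ for every $W$ of full column rank. The exponent of the running time depends on $\delta$.*

*(b) Suppose that $\xi$ has a density, and fix any $P\in\mathbb R^{d\times n}$ with $d\le r+k-2$. Any event on which a given decoder recovers $(W,H)$ for every $W$ of full column rank has probability zero.*

Suppose that (1) holds with $k\ge\log^{14}n$ and $k\sqrt r\le n/\log^6n$. Then $s=o(r+k)$, so the two bounds agree up to a factor $1+\delta+o(1)$.

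## 5 Conclusion

Over nearly the whole sparsity range in which the linear programs of [3] factor the uncompressed matrix, it can still be factored efficiently after compression to essentially the smallest possible dimension. Our guarantees concern exact data, and we have not optimized the logarithmic factors. It remains to determine the sensitivity to noise when $d$ is this close to $r$.

## A Dual certificates: proof of Lemma 2

Write $\mu=\mathbb E\xi$ and $\nu=\mathbb E|\xi|$, and let $A_l$ be column $l$ of $A$. Let $B$ consist of the first $N_0=\lfloor N/100\rfloor$ columns. By Bernstein's inequality, w.h.p. every $i$ satisfies
$$|S_i|\le2L,\qquad\|a_i\|_1=(1+o(1))\nu L,\qquad\sum_{l>N_0}|A_{il}|=(0.99+o(1))\nu L.\tag{12}$$

### A.1 The Gram matrix

Expose the columns in order. Given the first $l-1$, the entries of $A_l$ are independent. Entry $j$ is non-zero with probability $\theta_{jl}=(k-n_{jl})/(n-l+1)$, where $n_{jl}$ counts the earlier non-zero entries of row $j$. W.h.p. $|n_{jl}-\theta(l-1)|\le C\sqrt{L\log n}$ throughout. Since $k\ge L$, this gives
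$$|\theta_{jl}/\theta-1|\le C\sqrt{L\log n}/k=o(\sigma^{-1/2}).\tag{13}$$
If (13) ever fails, replace all rates by $\theta$ from that column on. This changes $A$ only on a negligible event. In the martingale arguments we may therefore assume that (13) always holds.

Put $\Sigma=\theta I+\mu^2\theta^2\mathbf 1\mathbf 1^T$. For every $v\in\mathbb R^r$,
$$\mathbb E_{l-1}\langle v,A_l\rangle^2=\sum_j(\theta_{jl}-\mu^2\theta_{jl}^2)v_j^2+\mu^2\Big(\sum_j\theta_{jl}v_j\Big)^2 .$$
By (13) and $r\theta\le\sigma$, we have $\big(\sum_j(\theta_{jl}-\theta)v_j\big)^2=o(\theta)\|v\|_2^2$. Hence
$$\Sigma/3\preceq\mathbb E_{l-1}A_lA_l^T\preceq3\Sigma.\tag{14}$$

Given the past, w.h.p. $A_l$ has at most $C\sigma$ non-zero entries and $\|A_l\|_2^2\le C\sigma\log n$. Let $G_l=\Sigma^{-1/2}A_lA_l^T\Sigma^{-1/2}$ when this norm bound holds, and let $G_l=0$ otherwise. Then
$$\|G_l\|\le R:=C\sigma\log n/\theta=O(N/\log^2n).$$
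By Cauchy–Schwarz, the truncation changes the conditional mean by $o(1)$. So $I/4\preceq\mathbb E_{l-1}G_l\preceq3I$, and the predictable variation is at most $3RN$.

The matrix Freedman inequality bounds all centered partial sums w.h.p. by $C(\sqrt{RN\log n}+R\log n)=o(N)$. Thus w.h.p.
$$cN\Sigma\preceq BB^T\preceq AA^T\preceq CN\Sigma.\tag{15}$$
In particular $A$ has rank $r$, and every $l\le N$ satisfies
$$A_l^T(AA^T)^{-1}A_l\le A_l^T(BB^T)^{-1}A_l\le\rho:=C/\log^2n.\tag{16}$$

### A.2 Proof of Part (i)

By (16), the projection onto $U$ has diagonal entries at most $\rho$. The same then holds for $\Pi_{-i}$. Condition on the rows other than $a_i$, and suppose that $\Pi_{-i}$ has this property.

Each column of $\Pi_{-i}$ has entries bounded by $\rho$ and $\ell_1$ norm at most $\sqrt{N\rho}$. The support of $h_i$ is still uniform. By Bernstein's inequality and (2), w.h.p. every $l'$ satisfies
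$$\sum_{l\in S_i}|(\Pi_{-i})_{ll'}|\le2\theta\sqrt{N\rho}+C\rho\log n=O\big(\sqrt{\sigma\theta\log n}+1/\log n\big)=o(1).$$
Together with (12), this proves Part (i).

### A.3 Proof of Part (ii)

**Two anchor columns.** Choose $\tau$ with $\mathbb P(|\xi|>\tau)\le1/(2\sigma)\le\mathbb P(|\xi|\ge\tau)$. For large $n$ we have $\tau\ge1/2$. Call column $l$ an *anchor* if $|A_{il}|\ge\tau$, all its other entries have absolute value at most $\tau$, and it has at most $C\sigma$ non-zero entries.

Look for an anchor $l_1$ in the first half of $B$. Then look in the second half for an anchor $l_2$ whose support meets that of $A_{l_1}$ only in $i$. In either search, each column succeeds with conditional probability at least
$$(1-o(1))\frac\theta{2\sigma}\Big(1-\frac{r\theta}{2\sigma}-O(\sigma\theta)-o(1)\Big)\ge\frac\theta{5\sigma}.$$
Since $N\theta/\sigma\ge\log^3n$, both searches succeed w.h.p.

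Condition on a matrix $B$ that contains these anchors, satisfies the lower bound in (15), and satisfies the last inequality of (16) for $l\le N_0$. Put
$$b=\operatorname{sign}(A_{il_1})e_{l_1}+\operatorname{sign}(A_{il_2})e_{l_2},\qquad\kappa=\frac{Ab}{\langle a_i,b\rangle}.$$
Then $\langle a_i,b\rangle\ge2\tau\ge1$, $\kappa_i=1$, and $|\kappa_j|\le1/2$ for $j\ne i$. The support $J$ of $\kappa$ has size $O(\sigma)$.

**A certificate that is correct in expectation.** Put $f_l=0$ for $l\le N_0$. For $l>N_0$ put
$$f_l=\begin{cases}\operatorname{sign}(A_{il})&\text{if }A_{il}\ne0,\\ \beta_{jl}\operatorname{sign}(A_{jl})&\text{if }J\cap\operatorname{supp}A_l=\{j\}\text{ with }j\ne i,\\ \gamma_l&\text{if }J\cap\operatorname{supp}A_l=\emptyset,\\ 0&\text{otherwise.}\end{cases}$$
We choose the coefficients, as functions of the earlier columns, so that
$$\mathbb E_{l-1}[f_lA_l]=\nu\theta_{il}\,\kappa.\tag{17}$$

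Coordinate $i$ of (17) is automatic. For $j\in J\setminus\{i\}$, coordinate $j$ reads
$$\theta_{il}\theta_{jl}\,\mu\,\mathbb E\operatorname{sign}\xi+\beta_{jl}\,\nu\,\theta_{jl}\prod_{j'\in J\setminus\{j\}}(1-\theta_{j'l})=\nu\theta_{il}\kappa_j .$$
This determines $\beta_{jl}$, and $|\beta_{jl}|\le1/2+o(1)$ by (2) and (13).

Next choose $\gamma_l$ so that $\mathbb E_{l-1}f_l=0$. This gives $|\gamma_l|=O(\sigma\theta)$. For $j\notin J$, the entry $A_{jl}$ is conditionally independent of $f_l$, so the remaining coordinates of (17) hold as well.

Put $\lambda=\nu\sum_{l>N_0}\theta_{il}/\langle a_i,b\rangle$, so that $\lambda=O(L)$. By (17),
$$A(f-\lambda b)=\sum_{l>N_0}\big(f_lA_l-\mathbb E_{l-1}[f_lA_l]\big).\tag{18}$$
Also $\|f\|_\infty\le1$, and by (12), $\|f\|_2^2\le2L|J|+O(N\sigma^2\theta^2)=O(L\sigma)$.

**Correcting the error.** Let
$$\phi=B^T(BB^T)^{-1}A(f-\lambda b),$$
padded with zeros to length $N$, and put $y=f-\phi$. Then $A(y-\lambda b)=0$. By (15), $\|\phi\|_2\le C\|f-\lambda b\|_2$, so $\|y-\lambda b\|_2=O(L)$.

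To bound the entries of $\phi$, fix $l'\le N_0$ and put $v=(BB^T)^{-1}A_{l'}$. This vector depends only on $B$, and $\phi_{l'}$ is its inner product with the martingale (18). By (14)–(16), the predictable variation of that inner product is at most
$$3Nv^T\Sigma v\le Cv^TBB^Tv\le C\rho .$$
W.h.p. $|\langle v,A_l\rangle|\le\rho$ for every $l$, by (16) and Cauchy–Schwarz. Each conditional mean is at most $\sqrt{C\rho/N}\le\rho$ in absolute value. So the increments are bounded by $2\rho$, and Freedman's inequality gives, w.h.p.,
$$\|\phi\|_\infty\le C\big(\sqrt{\rho\log n}+\rho\log n\big)=o(1).$$

Thus $\|y\|_\infty\le1$ and $\|y_{S_i^c}\|_\infty\le1/2+o(1)$. By (12), $\langle y,a_i\rangle=(0.99+o(1))\|a_i\|_1$. Multiplying $y$ and $\lambda$ by $\|a_i\|_1/\langle y,a_i\rangle$ proves Part (ii). □

## B The sparsest factorization: proof of Theorem 1(b)

As in [1, 3], we show that every combination of two or more factors is denser than any single factor.

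Put $w=\lfloor1.1kp\rfloor$. The matrix $Q$ has at most $r+O(s)$ rows and, w.h.p., $O(s)$ ones per column. So $\|Qa_i\|_0=O(\min\{r+s,Ls\})$, which is at most $0.1kp$ by hypothesis. Hence $\|Ph_i\|_0\le w$.

For $I\subseteq[r]$, let $\Omega(I)$ be the union of the supports of the $h_i$ with $i\in I$, and let $\Omega'(I)=\Omega(I)\setminus[N]$.

**Lemma 6.** *W.h.p., for every $I$ with $|I|\ge2$, the columns of $P$ in $\Omega(I)$ have rank at least $|I|$ after any set of at most $w$ rows is deleted.*

*Proof.* Write $t=|I|$ and $t_0=10C_2$. W.h.p. any two supports share $o(k)$ coordinates, and each support has $o(k)$ coordinates in $[N]$. Hence $|\Omega'(I)|\ge0.9k\min\{t,t_0\}$.

W.h.p. we also have $|\Omega'(I)|\ge2t$ for all $I$. Indeed, the probability that this fails for some set of size $t$ is at most $n^{3t}((N+2t)/n)^{kt}\le(n^32^{-k})^t$. Condition on supports with both properties.

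*Case $2\le t\le t_0$.* By Lemma 4(i), the columns of $X$ in $\Omega'(I)$ meet at least $1.6kp$ rows. At least $0.5kp$ of these rows survive the deletion. A column basis must meet every surviving non-zero row, and each column meets at most $p$ rows. So the rank is at least $k/2\ge t$.

*Case $t_0<t\le w$.* Fix $I$ and the deleted rows of $X$, and expose the $\omega=|\Omega'(I)|$ columns of $X$ in $\Omega'(I)$ one at a time. We use Odlyzko's argument [21].

While the current span has dimension less than $t$, its vectors are determined by fewer than $t$ of the surviving coordinates. Let $D$ consist of the other surviving rows, so that $D$ omits at most $2w$ rows of $X$. The next column has more than $p/2$ ones outside $D$ with probability at most $2^p(2w/(C_2kp))^{p/2}\le e^{-p}$.

Otherwise, condition on its entries outside $D$. There are at least $(|D|/p)^{p/2}\ge e^p$ equally likely completions, and at most one of them lies in the span. So the column fails to raise the rank with probability at most $2e^{-p}$.

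If the final rank is less than $t$, then at least $\omega/2$ columns failed. This has probability at most
$$2^\omega(2e^{-p})^{\omega/2}\le e^{-p\omega/4}\le e^{-pt/4-C_2kp},$$
because $\omega\ge t+0.4t_0k$. A union bound over at most $n^t$ sets $I$ and $2^{C_2kp}$ deleted sets completes this case.

*Case $t>w$.* Since $QA^T$ is injective, the columns of $Q$ in $\Omega(I)\cap[N]$ have rank at least $t$. After the deletion they have rank at least $t-w$. By the previous case, applied to a subset of $I$ of size $w$, the columns of $X$ in $\Omega'(I)$ retain rank at least $w$. These are the diagonal blocks of a block triangular matrix, so the total rank is at least $t$. □

Fix $P$ and supports satisfying Lemma 6. Fix $I$ of size $t\ge2$, and let $P'$ be $P$ with at most $w$ rows deleted. Regard the non-zero values in the rows $I$ as a vector $Y\in\mathbb R^{kt}$.

Consider the pairs $(c,Y)$ such that $c$ has support exactly $I$, its first non-zero entry is 1, and $P'H^Tc=0$. For fixed $c$, the linear map $Y\mapsto H^Tc$ is onto $\mathbb R^{\Omega(I)}$. So the admissible $Y$ form a subspace of codimension at least $t$. The pairs therefore form a semialgebraic set of dimension at most $(t-1)+(kt-t)<kt$.

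The projection of this set to $\mathbb R^{kt}$ lies in the zero set of a non-zero polynomial [20, Section 2.8]. It has probability zero, because the entries of $Y$ are independent and atomless. There are finitely many choices of $I$ and $P'$. So almost surely $\|PH^Tc\|_0>w$ whenever $\|c\|_0\ge2$.

In any rank $r$ factorization $\tilde M=W'H'$, the rows of $H'$ form a basis of the span of $Ph_1,\dots,Ph_r$. Those rows that are multiples of some $Ph_i$ use distinct indices $i$. Every other row has more than $w\ge\max_i\|Ph_i\|_0$ non-zero entries. Hence $\|H'\|_0>\|HP^T\|_0$ unless the two factorizations are equivalent. □

## C Real projections: proof of Theorem 2

**Part (a).** Choose a large constant $\beta=\beta(\delta)$, and put $\beta'=\lceil(1+\delta/2)\beta\rceil$. Partition $[n]$ into $(1+o(1))k/\beta$ intervals of length at most $\beta/\theta$. Replace $X$ by the following rows:

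- for each interval, $\beta'$ independent Gaussian rows supported on it;
- the Vandermonde rows $(l^j)_{l\le n}$ for $0\le j<2\lceil\delta k/10\rceil$;
- one independent Gaussian row, used as a check.

These are at most $(1+\delta)k$ rows in total.

Call an interval *overloaded* for $h_i$ if it contains at least $\beta'$ non-zero entries of $h_i$. By Chebyshev's inequality, a given non-zero entry lies in an overloaded interval with probability at most $\beta/(\delta\beta/2-1)^2\le\delta/20$. Moving one entry changes the number of such entries by at most $2\beta'$. By the bounded differences inequality for a uniform $k$-subset, this number is at most $\delta k/10$, except with probability $e^{-\Omega_\delta(k)}$.

Step 1 and the linear solve in Step 2 now give the new measurements of $u=H^Tc$ for each candidate $c$. These vectors $u$ are independent of the new rows. We decode each one as follows.

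In every interval, search all supports of size less than $\beta'$ for a vector matching the Gaussian measurements. Almost surely any match equals the restriction of $u$ to that interval. This is because $\beta'$ Gaussian rows are almost surely injective on the span of that restriction and any $\beta'-1$ coordinate vectors.

Subtract the recovered parts from the Vandermonde measurements. Then apply Prony's method, which recovers a $t$-sparse vector from $2t$ such measurements. Accept the resulting estimate of $u$ if it is non-zero, is $k$-sparse, and agrees with the check row.

Every candidate that is a non-zero multiple of some $h_i$ is decoded and accepted. Almost surely every accepted vector equals its candidate $u$, because the check row is independent of both. By Lemma 4(iii), it is then a multiple of some $h_i$. Lemma 3 and Step 4 finish the proof as before. The searches take time $n^{O(\beta)}$. □

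**Part (b).** If $HP^T$ has rank less than $r$, then $W$ is not determined even when $H$ is known. So consider only matrices $H$ for which this rank is $r$.

Condition on $h_2,\dots,h_r$ and on the support of $h_1$. We may assume that $V'=\operatorname{span}(Ph_2,\dots,Ph_r)$ has dimension $r-1$. Its codimension is then at most $k-1$. So there is a fixed non-zero vector $x$, supported within the support of $h_1$, with $Px\in V'$.

Along a line $h_1+\tau x$, the row space of $HP^T$ does not change. All points of the line therefore give the same data for suitable matrices $W$ of full column rank. The corresponding matrices $H$ are pairwise inequivalent: they have rank $r$, they share their other rows, and $x$ is not parallel to $h_1$ because $Ph_1\notin V'$.

A decoder can thus succeed for all $W$ at no more than one point of each line. By Fubini's theorem, the event has probability zero. □

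## D Expansion properties: proof of Lemma 4

Fix $t\le2k$ columns of $X$ and at most $3kp$ *forbidden* rows. Place the $tp$ ones in these columns one at a time. Say that a one *collides* if it lands in a forbidden row or in a row already used. Each collides with conditional probability at most $6/C_2$. So the probability of more than $0.1tp$ collisions is at most
$$2^{tp}(6/C_2)^{0.1tp}\le e^{-tp}.$$

**Part (i).** Forbid no rows, and take a union bound over at most $n^t$ sets of each size $t$.

**Part (ii).** Choose $t=\lceil1.5k\rceil$ coordinates in the support of $u$. Condition on all other columns of $X$, and let $v$ be their contribution to $Xu$. If $\|v\|_0>3kp$, then $\|Xu\|_0>3kp-tp\ge kp$.

Otherwise, forbid the support of $v$. W.h.p. at least $0.8tp>kp$ rows outside this support receive exactly one of the remaining ones. The vector $Xu$ is non-zero in each of these rows.

**Part (iii).** Suppose that $c_1c_2\ne0$. Condition also on $h_3,\dots,h_r$, and let $v$ be their contribution to $H^Tc$ outside $[N]$. If $\|v\|_0\ge4k$, then $\|H^Tc\|_0\ge2k$.

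Otherwise, note that $h_1$ and $h_2$ each have $(1-o(1))k$ uniformly placed non-zero entries outside $[N]$, by (2). Their overlaps with each other and with the support of $v$ are hypergeometric, with mean $O(k^2/n)=o(k)$. Since $k\ge\log^5n$, these overlaps are $o(k)$ w.h.p. Hence $\|H^Tc\|_0\ge(2-o(1))k$. □
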